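# Optimal classification and biomarker estimation for convex sets of regular quantile functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject is to be classified from $n$ independent measurements of one variable, whose distribution varies within each disease category. Each category is a known convex set of quantile functions obeying a second-order regularity condition, which admits log-concave laws, $t$ laws and finite normal mixtures. Suppose the smallest Chernoff information $C$ between categories lies in $(0,C_0]$. We prove that, for every $n$, the minimax error lies between $K^{-1}e^{-(1+\varepsilon)nC}$ and $Ke^{-(1-\varepsilon)nC}$. The constant $K$ depends only on $\varepsilon$, $C_0$, the regularity constant and the number of categories. This carries the Le Cam–Birgé testing theorem from mixtures to Wasserstein barycenters on the line. The result fails under the usual first-order condition alone. We also show that linear classifiers on sample quantiles lose at most a logarithmic factor in the exponent, and that this loss occurs. Finally, two-point bounds determine the sample size needed to estimate linear and ratio functionals of the quantile function in such models.

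**Keywords**

Quantile function, disease classification, biomarker estimation, Chernoff information, Wasserstein barycenter

## 1 Introduction

A cardiac monitor records thousands of beats from one person, so each variable, such as the QT interval, arrives as a sample from that person's own distribution. Zhou, Huang, Yu and Ma [1] observed that disease often makes this distribution heavy-tailed or multi-modal. They summarized it by a selected sample quantile and passed the summaries to standard classifiers. Their theory assigns a single distribution to each of two groups and concerns the estimation of the quantile level.

Subjects with the same diagnosis do not, however, share a distribution, so a category is really a set of distributions. Two questions follow. How many beats are needed to classify every subject reliably? How much is lost by using a linear classifier on quantiles?

We answer both questions for categories that are closed under averaging of quantile functions and satisfy a regularity condition. Such averaging is a basic operation of quantile modelling [2], and it gives the Wasserstein barycenter on the line [3]. Location–scale families are closed under it. So are the class of log-concave laws, the class of symmetric laws, Wasserstein balls, and classes defined by bounds on quantiles or on ratios of quantile differences.

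Earlier theory uses a different convexity. Chernoff [4] found the error exponent for two single distributions. Le Cam [5] and Birgé [6] showed that the exponential error bound for the hardest pair holds for any two sets closed under *mixing*. This principle underlies the work on functionals and tests by Donoho and Liu [7], Juditsky and Nemirovski [8], Goldenshluger et al. [9], and Polyanskiy and Wu [10]. It does not apply to our categories. For example, every $t$ law is a mixture of normal laws, so the two location–scale families have mixture hulls at distance zero. Without any convexity the principle is false: telling the uniform density from all densities with a bounded second derivative at Hellinger distance $h$ takes order $h^{-9/4}$ observations, rather than $h^{-2}$ [11].

On the quantile side, Hennig and Viroli [12] studied quantile classifiers for a single observation vector. Park et al. [13] and Moosmüller and Cloninger [14] proved linear separability of convex families of deformed templates in quantile or transport coordinates. Their separation theorems concern exactly observed distributions and do not compare a classifier with the minimax error.

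Section 2 shows that the hardest pair determines the minimax error, for any number of categories and with no term for their size or dimension. Section 3 finds the worst-case cost of linear classifiers. Section 4 treats biomarker estimation, and Section 5 discusses limitations. The paper is theoretical, and all proofs are in the appendices.

## 2 The optimal classification procedure

A subject provides i.i.d. measurements $X_1,\dots,X_n$ with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$. Write $q=Q'$ and $\langle u\rangle=\min(u,1-u)$.

A set of distributions is *quantile-convex* if its quantile functions form a convex set. We assume throughout that $q$ is positive and locally Lipschitz on $(0,1)$. The class $\mathcal R_\gamma$ of *regular* distributions is defined by two conditions.

- **(R1)** $\langle u\rangle\,|q'(u)|\le\gamma\, q(u)$ for almost every $u$.
- **(R2)** A version of $q'$ has total variation at most $\gamma\, q(u)/\langle u\rangle$ on $[u-\langle u\rangle/2,\ u+\langle u\rangle/2]$, for every $u$.

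Condition (R1) is that of Csörgő and Révész [15]. Both conditions are convex in $Q$ and invariant under changes of location and scale. They require no moments, no common support and no lower bound on the density.

A law is log-concave exactly when $1/q$ is concave [16]. Then (R1) holds with constant 1 and $q'$ is monotone, so the law belongs to $\mathcal R_8$. Harmonic means of positive concave functions are concave, so the log-concave laws form a quantile-convex set.

A smooth density is regular if $\langle F\rangle|f'|/f^2$ and $\langle F\rangle^2|f''|/f^3$ are bounded. This covers finite mixtures of normal and $t$ laws, with $\gamma$ depending on their parameters, and hence every distribution simulated in [1].

Define

$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \rho_\lambda(f,g)=\int f^\lambda g^{1-\lambda},\qquad C(f,g)=-\log\inf_{0<\lambda<1}\rho_\lambda(f,g).$$

These satisfy $H^2/2\le 1-e^{-C}\le H^2$. For nonempty categories $\mathcal P_1,\dots,\mathcal P_k$ with $k\ge2$, put

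$$C=\min_{i\ne j}\ \inf_{f\in\mathcal P_i,\ g\in\mathcal P_j}C(f,g),\qquad R_n=\inf_\phi\ \max_i\ \sup_{f\in\mathcal P_i}P_f(\phi\ne i),$$

where $\phi$ ranges over all classifiers, possibly randomized.

The procedure has three steps.

1. Use a small fraction of the measurements to form a confidence set for $F$.
2. Cut this set into a bounded number of pieces on which $F$ is also pinned down in the tails.
3. On the remaining measurements, run Le Cam–Birgé tests between the mixture hulls of pieces from different categories.

**Theorem 1.** *Let $\mathcal P_1,\dots,\mathcal P_k$ be quantile-convex subsets of $\mathcal R_\gamma$ with $0<C\le C_0$. For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\gamma,C_0)$ such that, for all $n\ge1$,*

$$K^{-1}e^{-(1+\varepsilon)nC}\ \le\ R_n\ \le\ (k-1)K\,e^{-(1-\varepsilon)nC}.$$

Thus error $\alpha$ requires $(1+o(1))\log(1/\alpha)/C$ measurements as $\alpha\to0$. For fixed $k,\gamma,C_0$, this holds uniformly over the categories, however large or close they are. To first order, not knowing the subject's distribution costs nothing beyond the hardest pair.

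The reason is that, within each piece, any mixture is very close in Hellinger distance to the quantile average with the same weights. The quantile average stays in the category, so mixing cannot close the gap between categories. The proof is in Appendix A.

The second-order condition cannot be dropped, as Appendix B shows.

**Proposition 1.** *There is a sequence of sample sizes $n$ and pairs of quantile-convex categories, all satisfying* (R1) *with one absolute constant, along which $C\to0$ and $nC\to\infty$, but $R_n\to1/2$.*

## 3 Linear quantile classifiers

Linear discriminant analysis, logistic regression and linear support vector machines on the sample quantiles of one variable all compare some $\sum_i c_iX_{(i)}$ with a threshold. For two categories, let $R_n^{\rm lin}$ be the minimax error among these rules. Let $h$ be the Hellinger distance between the quantile-convex hulls of the categories.

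**Theorem 2.** *Let $0<h\le1$ and $n\ge1$.*

*(a) If all members of both categories satisfy* (R1), *then, with $K,c>0$ depending only on $\gamma$,*

$$R_n^{\rm lin}\le K\exp\{-c\,nh^2/\log(4/h)\}.$$

*(b) If both categories are quantile-convex, or both consist of log-concave laws, then $R_n^{\rm lin}\ge(4e)^{-1}e^{-2nh^2}$.*

*(c) There are pairs of quantile-convex categories of log-concave laws, with $h$ arbitrarily small, such that for all $n$*

$$R_n^{\rm lin}\ge c\exp\{-K\,nh^2/\log(4/h)\},$$

*where $c,K>0$ are absolute constants.*

For log-concave subjects, parts (a) and (b) need no convexity assumption. The distance between the quantile-convex hulls determines how many beats a linear classifier needs, up to a logarithm. By part (c) and Theorem 1, this logarithm is a real cost of linearity that the procedure of Section 2 avoids. It arises when different subjects are most variable at different depths in the tail. The proof is in Appendix C.

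## 4 Biomarker estimation

Let $\mathcal M\subset\mathcal R_\gamma$ be quantile-convex. Let $T:\mathcal M\to\mathbb R$ be continuous and monotone along every segment of quantile functions. This includes all linear functionals of $Q$ and their ratios with positive denominator. Examples, where defined on $\mathcal M$, are quantile differences, tail means, the Gini index and the density at a quantile. For $r>0$, put

$$h(r)=\inf\{H(f,g):\ f,g\in\mathcal M,\ |T(f)-T(g)|\ge r\}.$$

**Theorem 3.** *For such $\mathcal M$ and $T$, suppose $0<h(r)\le1$, and let $\varepsilon>0$. For each $n$, some possibly randomized estimator satisfies*

$$\sup_{f\in\mathcal M}P_f\{|\hat T-T(f)|>(1+\varepsilon)r/2\}\le K(\varepsilon,\gamma)\,e^{-c(\gamma)\,nh(r)^2}.$$

*Every estimator satisfies*

$$\sup_{f\in\mathcal M}P_f\{|\hat T-T(f)|\ge r/2\}\ge\tfrac14e^{-2nh(r)^2}.$$

For small $\alpha$, a level $1-\alpha$ interval of length about $r$ therefore takes order $\log(1/\alpha)/h(r)^2$ measurements. This is the counterpart of the Donoho–Liu principle [7] for quantile-convex models. It applies to every quantile-convex class of log-concave laws. The proof is in Appendix D.

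## 5 Discussion

Under (R1) and (R2), convexity of quantile functions can replace convexity of densities in minimax testing and functional estimation. The resulting theory covers shape constraints and heavy tails, and it permits unrestricted location and scale.

The categories are taken as known, so the error of learning them from training subjects is not included. We treat one variable and independent measurements. The constants are not optimized, and no claim of computational efficiency is made. Correlated beats and a growing number of variables are not covered.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Constants $K,c>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\gamma$ unless stated otherwise. We use two known facts.

**(F1)** Let $\mathcal A,\mathcal B$ be sets of densities closed under mixing, and let $0<\lambda<1$. Some test on $n$ observations has both worst-case errors at most $\{\sup_{\mathcal A\times\mathcal B}\rho_\lambda\}^n$. See [5, 6] and, for general $\lambda$, [17, Section 6].

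**(F2)** If $\hat F$ is the empirical distribution function of $m$ uniform variables and $0<s\le v\le1$, then

$$P\Big\{\sup_{u\le v}|\hat F(u)-u|>s\Big\}\le2e^{-cms^2/v}.$$

For $v\le1/2$ this is Bernstein's bound combined with Doob's inequality for the martingale $(\hat F(u)-u)/(1-u)$. Otherwise it follows from the Dvoretzky–Kiefer–Wolfowitz inequality; see [18].

A *block of size $v$* is $[v,2v]$ or $[1-2v,1-v]$, where $v\in\{1/4,1/8,\dots\}$. Its *enlargement* extends it by $v/2$ on each side. Under (R1), $q$ varies by a bounded factor on the enlargement, and $|q'|\le Kq/v$ there. Under (R2) as well, the variation of $q'$ there is at most $Kq/v$.

Call a set of distributions *$a$-narrow* if any two members satisfy, at every point,

$$|F-G|\le a^{3/7}(\langle F\rangle\vee a)^{4/7}.$$

### A.2 Mixtures and quantile averages

**Lemma 1.** *Let $\{F_i\}\subset\mathcal R_\gamma$ be finite and $a$-narrow, and let $w_i$ be probability weights. If $f$ is the density with quantile function $Q=\sum w_iQ_i$, then*

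$$H^2\Big(\sum w_if_i,\ f\Big)\le Ka.$$

*Proof.* We may assume $a\le1/512$. The function $Q$ is regular. Put $\delta_i(u)=F_i(Q(u))-u$. Since $Q(u)$ lies between the least and greatest $Q_j(u)$, narrowness gives

$$|\delta_i(u)|\le a^{3/7}(\langle u\rangle\vee a)^{4/7}.$$

Consider the blocks of size $v\ge128a$. Outside their images under $Q$, the densities $f$ and $f_i$ all have mass $O(a)$.

Fix one such block, by symmetry $[v,2v]$. On it, $|\delta_i|\le\eta v$, where $\eta=2(a/v)^{3/7}\le1/4$, and

$$Q_i(u+\delta_i(u))=Q(u).\tag{1}$$

Subtracting (1) at the two endpoints shows that $q_i\asymp q$ on the block.

Rescale $u$ and $x$ so that the block is $[1,2]$ and $q(1)=1$. Then $|\delta_i|\le\eta$ on $[1,2]$. On $[1/2,5/2]$ we have $q,q_i\asymp1$, and $q',q_i'$ have supremum norm and variation $O(1)$.

Let $e_i=Q_i-Q$. Norms below are on $[1,2]$. By (1), $e_i=-q_i\delta_i+O(\eta^2)$, so $\|e_i\|_\infty\le K\eta$. Since $|e_i''|\le K$, a difference quotient with step $\sqrt\eta$ gives $\|e_i'\|_\infty\le K\sqrt\eta$. Integration by parts yields

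$$\|e_i''\|_2^2=[e_i'e_i'']_1^2-\int e_i'\,de_i''\le K\eta^{1/2}$$

and

$$\|e_i'\|_4^4=[e_ie_i'^3]_1^2-3\int e_ie_i'^2e_i''\le K\eta^{5/2}+K\eta^{5/4}\|e_i'\|_4^2.$$

Hence $\|e_i'\|_4^4\le K\eta^{5/2}$.

We also have $\delta_i=-e_i/q+O(\eta^{3/2})$. Since $\sum w_ie_i=0$, it follows that $\sum w_i\delta_i=O(\eta^{3/2})$.

Now expand

$$q_i(u+\delta_i)=q+e_i'+q'\delta_i+e_i''\delta_i+r_i.\tag{2}$$

Here $|r_i(u)|$ is at most $\eta$ times the variation of $q_i'$ on $[u-\eta,u+\eta]$. That variation is bounded, and its integral over $u$ is $O(\eta)$. Thus $\|r_i\|_2^2\le K\eta^3$.

The ratio $f_i/f$ at $Q(u)$ is $g_i=q(u)/q_i(u+\delta_i)$. Write $g_i=1/(1+z_i)$. Since $1+z_i\asymp1$, we have $g_i=1-z_i+O(z_i^2)$, and (2) gives $z_i^2\le K(e_i'^2+\eta^2)$. Average over $i$, using $\sum w_ie_i'=0$ and the bound on $\sum w_i\delta_i$:

$$\Big|\sum w_ig_i-1\Big|\le K\sum w_i\big(e_i'^2+\eta|e_i''|+|r_i|+\eta^{3/2}\big).$$

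The squared $L^2$ norm of the right side is at most $K\eta^{5/2}$.

Undo the scaling and use $|\sqrt g-1|\le|g-1|$. The block contributes at most $Kv(a/v)^{15/14}$ to $H^2$. The sum over dyadic $v\ge128a$ is $O(a)$. ∎

### A.3 Localization

Let $\hat F$ be the empirical distribution function of $m$ pilot measurements. For $0<b\le1/2$, define

$$S_b=\big\{F\in\mathcal R_\gamma:\ |\hat F-F|\le\tfrac1{10}b^{4/9}(\langle F\rangle\vee b)^{5/9}\text{ everywhere}\big\}.$$

Apply (F2) at both ends, with $v=2^jb\le1$ and $s=2^{5j/9}b/20$ for $j\ge0$. Summing the bounds $2\exp(-cmb\,2^{j/9})$ gives

$$P_F(F\notin S_b)\le Ke^{-cmb},\tag{3}$$

the case $mb<1$ being trivial.

For $F,G\in S_b$, the triangle inequality first gives $\langle G\rangle\vee b\le\frac{11}9(\langle F\rangle\vee b)$, and then

$$|F-G|\le\tfrac14b^{4/9}(\langle F\rangle\vee b)^{5/9}.\tag{4}$$

In particular, $S_b$ is $b$-narrow. The sharp exponent requires a finer statement.

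**Lemma 2.** *For each $B\ge1$ there are $N,K$, depending only on $B$ and $\gamma$, with the following property. For every $0<a\le1/2$, the pilot determines a set $S$ that is a union of at most $N$ $a$-narrow sets, and $P_F(F\notin S)\le Ke^{-Bma}$ for all $F\in\mathcal R_\gamma$.*

*Proof.* We first prove a covering claim. Fix $D\ge2$ and $y<y'$, and consider the regular $F$ with

$$F(y)\ge a/D,\qquad F(y')-F(y)\ge a/D,\qquad F(y')\le\min(Da,\,1-1/D).\tag{5}$$

These can be split into at most $N(D,\gamma)$ sets, within each of which $|F-G|\le a$ on $(-\infty,y']$.

Indeed, by (R1), $q$ varies by a factor of at most $D^{3\gamma}$ on $[a/D,\min(Da,1-1/D)]$. By (5), it is comparable there to $(y'-y)/a$. Hence the functions

$$z\mapsto a^{-1}\max\{F(y'+z(y'-y)),\,a/D\},\qquad z\le0,$$

are bounded, Lipschitz, and constant outside a bounded interval, with all bounds depending only on $D$ and $\gamma$. Cover them by finitely many sets of supremum diameter $1/2$. This proves the claim. Its mirror image holds in the right tail.

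Choose $B'\ge1$ with $cB'\ge B$, where $c$ is from (3). Put $b=B'a$ and $A=(B')^{28}$.

*Case $16Aa\le1$.* Take $S=S_b$. Since $4/9-3/7=1/63$, inequality (4) implies the $a$-narrowness inequality wherever $\langle F\rangle\ge Aa$.

If $S$ is nonempty, fix $G_0\in S$ and let $y,y'$ be its quantiles at levels $2Aa$ and $6Aa$. By (4), every $F\in S$ has

$$1.5Aa\le F(y)\le2.5Aa,\qquad 4.5Aa\le F(y')\le7.5Aa.$$

Thus (5) holds with $D=8A$. Do the same in the right tail and intersect the two partitions. Within each piece, $|F-G|\le a$ wherever $\langle F\rangle<Aa$. Each piece is therefore $a$-narrow.

*Case $16Aa>1$.* If $m<3$, take $S$ empty and enlarge $K$. Otherwise let $y,y'$ be the pilot order statistics of ranks $r=\lfloor m/3\rfloor$ and $2r$. Let $S$ consist of the regular $F$ that give mass at least $1/D$ to each of the three resulting intervals.

The true $F$ fails this with probability at most $3\binom mrD^{-r}\le3\cdot2^mD^{-m/5}$. Choose $D\ge16A$ so large that this is at most $3e^{-Bm}$. Then (5) and its mirror image hold on $S$, and the two half-lines cover $\mathbb R$. ∎

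### A.4 Stability of the separation

Write $D_\lambda=1-\rho_\lambda$.

**Lemma 3.** *For $0<\varepsilon<1/2$, $\lambda\in[\varepsilon,1-\varepsilon]$ and any four densities,*

$$D_\lambda(\tilde f,\tilde g)\ge(1-\varepsilon)D_\lambda(f,g)-K_\varepsilon\{H^2(f,\tilde f)+H^2(g,\tilde g)\}.$$

*Proof.* We have $D_\lambda(f,g)=\int d(\sqrt f,\sqrt g)$, where

$$d(x,y)=\lambda x^2+(1-\lambda)y^2-x^{2\lambda}y^{2-2\lambda}=(x-y)^2\,\theta\Big(\lambda,\frac x{x+y}\Big).$$

The function $\theta$ is continuous and positive on $[\varepsilon,1-\varepsilon]\times[0,1]$, with $\theta(\lambda,1/2)=2\lambda(1-\lambda)$.

Let $s=|x-\tilde x|+|y-\tilde y|$. If $s\le c_\varepsilon|x-y|$ with $c_\varepsilon$ small, uniform continuity gives $d(\tilde x,\tilde y)\ge(1-\varepsilon)d(x,y)$. Otherwise $d(x,y)\le K_\varepsilon s^2$. Integrating proves the lemma. ∎

### A.5 The upper bound

It suffices to treat two categories in which every cross pair has Chernoff information at least $C$. For $k$ categories, choose one that wins all its pairwise tests.

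It also suffices to bound the error over an arbitrary finite subfamily, because tests form a weak-* compact set on which each error probability is continuous. We restrict the possible true laws to such a subfamily. The pilot then enters through only finitely many subsets, which settles measurability.

Let $\varepsilon$ be small, $\Delta=1-e^{-C}$, $a=c_\varepsilon\Delta$ and $m=\lceil\varepsilon n\rceil$. The small constant $c_\varepsilon$, depending on $\varepsilon$ and $\gamma$, is chosen below. Apply Lemma 2 with $B=(1+C_0)/(\varepsilon c_\varepsilon)$. Since $C\le(1+C_0)\Delta$, the true law lies outside $S$ with probability at most $Ke^{-nC}$. From here on, $K$ and $N$ may depend on $\varepsilon$ and $C_0$.

Condition on the pilot. Intersect one narrow piece with the first subfamily and another with the second. Let $\mathcal A,\mathcal B$ be the mixture hulls of these intersections, assumed nonempty.

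By Lemma 1 and quantile-convexity, any $\tilde f\in\mathcal A$ and $\tilde g\in\mathcal B$ lie within squared Hellinger distance $O(a)$ of some $f\in\mathcal P_1$ and $g\in\mathcal P_2$. The implied constant depends only on $\gamma$. As $D_\lambda$ is nonnegative and concave in $\lambda$,

$$\max_{\varepsilon\le\lambda\le1-\varepsilon}D_\lambda(f,g)\ge(1-\varepsilon)\Delta.$$

For $c_\varepsilon$ small enough, Lemma 3 gives

$$\min_{\varepsilon\le\lambda\le1-\varepsilon}\rho_\lambda(\tilde f,\tilde g)\le1-(1-3\varepsilon)\Delta\le\exp\{-(1-3\varepsilon e^{C_0})C\}=:\rho.$$

The affinity is convex in $\lambda$ and concave in $(\tilde f,\tilde g)$. By the minimax theorem, one $\lambda$ works on all of $\mathcal A\times\mathcal B$. Fact (F1) provides a test on the remaining observations with errors at most $\rho^{n-m}$.

Combine these tests as for unions of convex hypotheses [9]: choose category 1 if one of its pieces beats every piece of category 2. The total error is at most $Ke^{-nC}+N\rho^{n-m}$. Using $n-m\ge(1-\varepsilon)n-1$ and renaming $\varepsilon$ proves the upper bound.

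### A.6 The lower bound

We use the tilting argument of [19]. Take a cross pair $f,g$ with Chernoff information $C'\le(1+\varepsilon)C$. The function $\kappa(\lambda)=-\log\rho_\lambda$ is concave, with values in $[0,C']$. Let $\lambda$ maximize it on $[\varepsilon,1-\varepsilon]$. Put $p=e^{\kappa(\lambda)}f^\lambda g^{1-\lambda}$ and $\ell=\log(f/g)$. Then

$$E_p\log(p/f)=\kappa+(1-\lambda)\kappa',\qquad E_p\log(p/g)=\kappa-\lambda\kappa'.$$

Both are at most $C'/(1-\varepsilon)$. This is clear if $\kappa'=0$. If $\lambda=\varepsilon$, concavity and nonnegativity give $-C'/(1-\varepsilon)\le\kappa'\le0$, which suffices. The other endpoint is symmetric.

Moreover, $E_p\cosh(\varepsilon\ell/2)\le e^{C'}$, so $E_p\ell^2\le KC'$. Chebyshev's inequality under $p^{\otimes n}$ now gives

$$2R_n\ge\int\min(f^{\otimes n},g^{\otimes n})\ge\tfrac34\exp\Big\{-\frac{nC'}{1-\varepsilon}-2\sqrt{KnC'}\Big\}.$$

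Use $2\sqrt{KnC'}\le\varepsilon nC'+K/\varepsilon$ and rename $\varepsilon$. ∎

## Appendix B. Proof of Proposition 1

Let $\chi$ be smooth, supported in $(1,2)$ and equal to 1 on $[1.2,1.8]$. Let $\psi\not\equiv0$ be smooth and supported in $(1.3,1.7)$. For large $L$ and $1\le l\le L$, put

$$\delta=2^{-L},\qquad \tau_l=2^{-l-1},\qquad a_l=\delta/\sqrt{\tau_l}.$$

For $i\in\{0,1\}$ and $\sigma\in[-1,1]^L$, define

$$Q_{i,\sigma}(u)=u+\sum_l\tau_l\Big\{\tfrac12\sigma_la_l\,\chi(u/\tau_l)+i\,a_l^2\,\psi(u/\tau_l)\sin\frac{\pi u}{a_l\tau_l}\Big\}.$$

For each $i$ these functions form a convex set. They satisfy (R1) with an absolute constant and map each interval $[\tau_l,2\tau_l]$ onto itself. Inverting, the density at $x=\tau_ly$, $1\le y\le2$, is

$$f_{i,\sigma}=1-a_l\Big\{\tfrac12\sigma_l\chi'(y)+i\pi\psi(y)\cos\Big(\frac{\pi y}{a_l}-\frac{\pi\sigma_l}2\Big)\Big\}+O(a_l^2).$$

All these densities tend uniformly to 1, so $C\to0$. Since $\chi'=0$ on the support of $\psi$, each interval contributes at least $c\tau_la_l^2=c\delta^2$ to $H^2(f_{0,\sigma},f_{1,\sigma'})$. Hence $C\ge cL\delta^2$.

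Fix $i$ and let the $\sigma_l$ be independent random signs. The cosine becomes $\sigma_l\sin(\pi y/a_l)$. On the $l$th interval, $f_{i,\sigma}-1$ is therefore $\sigma_le_l$ plus a remainder of $L^2$ norm $O(\delta a_l)$, where $e_l$ is fixed and $\|e_l\|_2\le K\delta$.

We use the second-moment method of [11]. With $\sigma'$ an independent copy of $\sigma$,

$$\int\big(E f_{i,\sigma}^{\otimes n}\big)^2\le E\exp\Big\{n\sum_l\sigma_l\sigma_l'\|e_l\|_2^2+Kn\delta^2\sum_la_l\Big\}\le\exp\{KLn^2\delta^4+Kn\delta^2\}.$$

Take $n=\lfloor L^{-2/3}\delta^{-2}\rfloor$. The right side tends to 1, so both mixtures approach the uniform law on $[0,1]^n$ in total variation. Thus $R_n\to1/2$, while $nC\ge cL^{1/3}\to\infty$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Part (a)

Condition (R1) is convex, so we may replace the categories by their hulls. Put $n'=n+1$, $\tau_i=i/n'$ and

$$t=c_0n'h^2/\log(4/h).$$

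We will choose a constant $K_1$, then a large constant $A$, and finally a small $c_0$. We may assume $t\ge1$.

Keep the blocks of size $v\ge At/n'$. For small $c_0$, they include those of size $1/4$. Write $i\in I$ when $\tau_i$ lies in the block $I$, and let $q_I$ be the value of $q$ at its midpoint. Retain the order statistics of ranks $i$ and $i+1$ for all such $i$, and call their vector $X$.

Say that a nondecreasing vector $x$ *fits* $Q$ if, for every retained block $I$ of size $v$,

$$\max_{i\in I}|x_i-Q(\tau_i)|\le K_1q_I\sqrt{tv/n'}\tag{6}$$

and

$$\sum_{i\in I}\Big(\sqrt{n'(x_{i+1}-x_i)}-\sqrt{q(\tau_i)}\Big)^2\le K_1t\,q_I.\tag{7}$$

These constraints are jointly convex in $(x,Q)$. Hence the set $\mathcal B_j$ of vectors fitting some member of $\mathcal P_j$ is convex.

**Step 1: a convex set $\mathcal E$ containing no vector that fits $Q$ has $P_Q(X\in\mathcal E)\le Ke^{-t}$.**

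We use Csiszár's device of conditioning on the event [20]. Write $X_{(i)}=Q(U_i)$, where the $U_i$ are uniform order statistics. Put

$$\zeta_I=v^{-1}\max_{i\in I}\max\{|U_i-\tau_i|,\,|U_{i+1}-\tau_i|\}.$$

Inverting (F2) gives $P(\zeta_I>s)\le Ke^{-cn'vs^2}$ for $s\le1/4$. For large $A$, the event $G$ that all $\zeta_I\le1/4$ thus has $P(G^c)\le Ke^{-t}$.

Suppose $W=G\cap\{X\in\mathcal E\}$ has probability at least $e^{-t}$. Let $E^*$ denote expectation given $W$. Then $x=E^*X$ belongs to $\mathcal E$. Integrating the tail bound gives

$$E^*\zeta_I^2\le Kt/(n'v),$$

and (6) follows from (R1).

For (7), put $S_i=n'(U_{i+1}-U_i)$ and $s_i=E^*S_i$. Represent the spacings as $Z_i/\sum_{j=0}^nZ_j$, with independent standard exponentials $Z_j$. Their sum is independent of $W$, so $E^*Z_i=s_i$. Jensen's inequality gives

$$\exp\sum(s_i-1)\le E^*\exp\sum(1-1/s_i)Z_i\le e^t\prod s_i.$$

This is the usual gamma bound for Dirichlet vectors; see [21]. It implies

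$$\sum(\sqrt{s_i}-1)^2\le\sum(s_i-1-\log s_i)\le t.$$

On $G$ we have $n'(X_{(i+1)}-X_{(i)})=q(\tau_i)S_i\{1+O(\zeta_I)\}$ and $\sum_{i\in I}S_i\le2n'v$. The triangle inequality in $L^2$ therefore gives

$$\sum_{i\in I}\Big(\sqrt{n'(x_{i+1}-x_i)/q(\tau_i)}-\sqrt{s_i}\Big)^2\le KE^*\Big[\zeta_I^2\sum_{i\in I}S_i\Big]\le Kt.$$

The last two bounds yield (7), with $K_1$ independent of $A$. So $x$ fits $Q$, a contradiction.

**Step 2: $\mathcal B_1$ and $\mathcal B_2$ are disjoint.**

Suppose $x$ fits both $Q_1\in\mathcal P_1$ and $Q_2\in\mathcal P_2$. On a retained block, put $\eta^2=t/(n'v)\le1/A$ and $M=\max(q_{1,I},q_{2,I})$. Use (R1) to pass from the grid to the whole block. Then (6) and (7) give

$$\sup_I|Q_1-Q_2|\le K\eta vM,\qquad\int_I(\sqrt{q_1}-\sqrt{q_2})^2\le K\eta^2vM.$$

For large $A$, the second inequality forces $q_1\asymp q_2\asymp M$ on the enlargement. The first then gives $Q_1(u)=Q_2(u+\delta(u))$, with $|\delta|\le K\eta v\le v/4$.

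Consequently, $f_2/f_1$ at $Q_1(u)$ equals $\{1+O(\eta)\}q_1(u)/q_2(u)$. The block contributes at most $K\eta^2v=Kt/n'$ to $H^2(f_1,f_2)$.

There are $O(\log(n'/t))$ blocks, and the remaining tails have mass $O(At/n')$ under both laws. Thus

$$H^2(f_1,f_2)\le K(t/n')\log(n'/t).$$

For small $c_0$ this is less than $h^2$, a contradiction.

Finally, separate $\mathcal B_1$ and $\mathcal B_2$ by a hyperplane. (If either is empty, Step 1 makes the claimed bound trivial.) The hyperplane has probability zero, and Step 1 applies to the two open half-spaces. ∎

### C.2 Part (b)

**Lemma 4.** *Suppose a half-space of order statistics has probability at most $p$ under each of finitely many log-concave laws. Then it has probability at most $ep$ under any quantile average of them.*

*Proof.* We may assume $0<p<1/e$. Write the half-space as $\{\sum c_iX_{(i)}>z\}$. Use the same uniform order statistics for all laws, and put $Y_l=\sum_ic_iQ_l(U_i)$. The order statistics have a log-concave joint density, so each $Y_l$ has a log-concave density [22].

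The tail mean

$$M(Y)=\max\{E[Y\mid W]:P(W)=ep\}$$

is convex in $Y$, and is attained on an upper tail event [23]. A log-concave variable exceeds its mean with probability at least $1/e$ [24]. Applied to the upper tail of $Y_l$, this gives $P\{Y_l\ge M(Y_l)\}\ge p$. Since $M(Y_l)$ is interior to the support, $M(Y_l)\le z$.

Hence $M(\sum w_lY_l)\le z$, which implies $P(\sum w_lY_l>z)\le ep$. ∎

For any two densities, $\int\min(f^{\otimes n},g^{\otimes n})\ge\frac12\rho_{1/2}^{2n}$. So every rule has worst-case error over the hulls at least

$$\tfrac14(1-h^2/2)^{2n}\ge\tfrac14e^{-2nh^2}.\tag{8}$$

This proves (b) for quantile-convex categories. Lemma 4 gives the log-concave case. ∎

### C.3 Part (c)

All constants here are absolute. For large $L$, put $\delta=4^{-L}$ and $u_l=4^{-l}$. Let $\mathcal P_1$ be the convex hull of

$$Q_l(u)=2Lu_l^{1/4}\log\big(1+\sqrt{u/u_l}\big),\qquad 1\le l\le L.$$

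These laws are log-concave, since $1/q_l$ is proportional to $u+\sqrt{u_lu}$. Their average $\bar Q$ satisfies $\bar q(u)\le Ku^{-3/4}$, by summing two geometric series.

Let $\psi$ be smooth and supported in $(3/4,5/4)$, with $\psi(1)=1$. For $1\le j\le2L$, put $\tau_j=2^{-j}$ and $b_j(u)=\delta\tau_j^{-1/4}\psi(u/\tau_j)$. For signs $\sigma_j$, define

$$Q_l^*=Q_l+L(\sigma_{2l-1}b_{2l-1}+\sigma_{2l}b_{2l}),\qquad Q^*=\frac1L\sum_lQ_l^*=\bar Q+\sum_j\sigma_jb_j.$$

In the variable $s=u/u_l$, the function $Q_l/(Lu_l^{1/4})$ is $2\log(1+\sqrt s)$. Its reciprocal derivative has strictly negative second derivative. The perturbation is supported in $[3/4,5/2]$ and has $C^3$ norm $O(\delta u_l^{-1/2})=O(2^{-L})$. So each $Q_l^*$, and hence $Q^*$, is log-concave for large $L$.

Moreover, $f_l^*/f_l=1+O(\delta u_l^{-1/2})$ on a set of mass $O(u_l)$, and the ratio is 1 elsewhere. Thus

$$\int (f_l^*)^2/f_l\le1+K\delta^2.\tag{9}$$

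Set $\mathcal P_2=\{Q^*\}$. The density ratio of $Q^*$ to $\bar Q$ is likewise $1+O(2^{-L})$, so $h\to0$.

We now choose the signs. Let $\Phi(Q)=(\tau_j^{1/4}Q(\tau_j))_{j\le2L}$. The vectors $\Phi(Q_l)$ span a space of dimension at most $L$. A random sign vector has mean squared distance at least $L$ from this space. Since $\Phi(Q^*)=\Phi(\bar Q)+\delta\sigma$, some $\sigma$ satisfies

$$|\Phi(Q)-\Phi(Q^*)|^2\ge L\delta^2\quad\text{for all }Q\in\mathcal P_1.\tag{10}$$

Take $Q\in\mathcal P_1$ at Hellinger distance $H$ from $Q^*$, and suppose $H^2\le L\delta^2$. Cut the line at the points $Q(\tau_j)$. Let $d_j$ be the difference of the square roots of the two masses of the cell with right endpoint $Q(\tau_j)$. Then $\sum d_j^2\le H^2=o(\tau_{2L})$. Therefore

$$e_j:=|F^*(Q(\tau_j))-\tau_j|\le3\sum_{i\ge j}|d_i|\sqrt{\tau_i}.$$

Young's convolution inequality gives $\sum e_j^2/\tau_j\le KH^2$. In particular $e_j\le\tau_j/4$, so $|Q(\tau_j)-Q^*(\tau_j)|\le K\tau_j^{-3/4}e_j$. It follows that $|\Phi(Q)-\Phi(Q^*)|^2\le KH^2$.

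With (10), this proves $h^2\ge cL\delta^2$. Hence $\log(4/h)\le KL$ and

$$\delta^2\le Kh^2/\log(4/h).\tag{11}$$

Suppose a linear rule has worst-case error $p\le1/2$. By (9) and Cauchy–Schwarz, it chooses category 2 with probability at most $(pe^{Kn\delta^2})^{1/2}$ under each $Q_l^*$. Lemma 4, applied to their average $Q^*$, gives

$$1/2\le e\,(pe^{Kn\delta^2})^{1/2}.$$

Together with (11), this proves (c). ∎

## Appendix D. Proof of Theorem 3

An estimator with error below $r/2$ distinguishes two laws whose values of $T$ differ by at least $r$. The lower bound therefore follows as in (8).

For the upper bound, it again suffices to treat a finite subfamily of $\mathcal M$. Indeed, randomized estimators with values in $[-\infty,\infty]$ form a weakly compact set, and the loss is lower semicontinuous [5].

Write $h=h(r)$. Use $m=\lfloor n/2\rfloor$ observations to form $S_b$, with $b=ch^2$. By (3), it misses the true law with probability at most $Ke^{-cnh^2}$.

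For probability weights $w$ on the members of the subfamily in $S_b$, let $\tilde f_w$ be the mixture and $Q_w\in\mathcal M$ the quantile average. For small $c$, Lemma 1 puts them within Hellinger distance $h/4$. Hence

$$|T(Q_w)-T(Q_{w'})|\ge r\quad\Longrightarrow\quad H(\tilde f_w,\tilde f_{w'})\ge h/2.$$

Suppose the values of $T$ differ by at least $jr$. By continuity, the segment from $w$ to $w'$ splits into $j$ parts, each changing $T$ by at least $r$. At each point $x$, $\sqrt{\tilde f_w(x)}$ is monotone along this segment. The squared increments thus sum to at most the square of the total increment, and

$$H^2(\tilde f_w,\tilde f_{w'})\ge jh^2/4.\tag{12}$$

Let $J=\lceil1/\varepsilon\rceil$. The sets

$$W_i=\{w:\ ir/J\le T(Q_w)<(i+1)r/J\}$$

are convex, by monotonicity of $T$ along segments. For nonempty $W_i,W_{i'}$ with $j=\lfloor(|i-i'|-1)/J\rfloor\ge1$, test the corresponding mixtures against each other on the remaining data. By (F1) and (12), both errors are at most $e^{-jnh^2/16}$.

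The set containing the true law wins all its tests except with probability at most $2J\sum_{j\ge1}e^{-jnh^2/16}$. This is at most $KJe^{-cnh^2}$ when $nh^2\ge1$, and the theorem is trivial otherwise.

Any two sets that win all their tests have indices differing by at most $J$. Their values of $T$ therefore lie in one interval of length at most $(1+1/J)r$. The midpoint of this interval is the required estimator. ∎
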